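# Farkas-type results for tame DC inequality systems with almost integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of DC inequalities in which some variables have to be integers, and we grant these variables a tolerance $\sigma>0$. If the data are definable in an o-minimal structure, then either the system has a solution within distance $\sigma$ of the integer lattice, or finitely many split disjunctions cut off all its real solutions. For semialgebraic data in a fixed number of variables, the number of splits is polynomial in $1/\sigma$ and in the number and degrees of the defining polynomials. It does not depend on the coefficients, and the solution set may be unbounded. For rational coefficients, one of the two alternatives is found in time polynomial in the input length and $1/\sigma$. For strict inequalities we obtain a Farkas-type theorem with conjugate functions that needs no constraint qualification. We also decide, up to the tolerance, rational semialgebraic statements with arbitrarily many alternating real and integer quantifiers.

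**Key Words.** Farkas-type results, DC functions, integer programming, split disjunctions, o-minimal structures

## 1 Introduction

A Farkas-type result explains by a dual certificate why an inequality system has no solution. Boţ, Hodrea and Wanka [5] gave such certificates for systems of DC functions, i.e. differences of convex functions, over a convex ground set. Following Martínez-Legaz and Volle [18], they decompose the feasible set into convex pieces and apply duality to each piece.

The problem treated here is the same one with integer variables. Every polynomial is DC [1], so exact solvability is undecidable even for a fixed number of variables [19]. It is NP-hard for one convex and one reverse convex quadratic constraint on a box in the plane [17]. The known polynomial algorithms in fixed dimension therefore rely on special structure. They cover:

- polyhedra [16] and convex semialgebraic sets [15];
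- approximate maximization of a nonnegative polynomial over a polytope [8];
- minimization of a quadratic function over a polytope [2];
- reverse convex constraints whose boundaries intersect within given hyperplanes [13].

Our aim is to show that no such structure is needed once an integer variable may miss an integer by $\sigma$, as is customary in numerical computation. In fixed dimension, an arbitrary rational semialgebraic system can then be handled in time polynomial in the input length and $1/\sigma$. We either find an almost integer solution or prove by split disjunctions that no integer solution exists (Theorems 3.3 and 4.3). The method parallels that of [5]. We decompose the feasible set into finitely many pieces which behave, modulo the lattice, like rational affine subspaces (Theorem 3.2). To each piece we apply a quantitative form of Kronecker's theorem, the Farkas lemma for integer variables.

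The closest earlier work is that of Peterzil and Starchenko [20], [21], who describe closures and limits of definable sets in a torus by cosets of subtori. The qualitative picture behind Theorem 3.2 is theirs. We add an elementary construction with polynomial bounds, the algorithms and the dual certificates. Coverings by finitely many splits were obtained for bounded lattice-free *convex* sets by Dash, Dobbs, Günlük, Nowicki and Świrszcz [7]. Elkies [10] finds rational points near a curve by cutting it into almost straight arcs, whose number grows with the height bound. Theorem 4.5 is related to the $\delta$-decidability of sentences with *bounded* quantifiers due to Gao, Avigad and Clarke [11]. Its formulation through periodic functions is modelled on Hrushovski's work on finite fields with an additive character [14].

Our results have three limitations. They do not decide the exact integer problem. The exponents depend on the dimension and are large. Finally, the work is done by definability, which cannot be dropped, while convexity is used only to write the certificate with conjugate functions.

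Section 2 collects the tools. Section 3 contains the decomposition and a dual problem. In Section 4 we prove the Farkas-type theorem and the algorithmic results. Section 5 treats special cases, which also show which assumptions and bounds are necessary.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $v(P)$ for the optimal value of a problem $(P)$. For $f:\mathbb R^n\to\mathbb R$ and $X\subseteq\mathbb R^n$ we put $f_X^*(p)=\sup_{x\in X}\{p^Tx-f(x)\}$ and $f^*=f^*_{\mathbb R^n}$.

A linear subspace is *rational* if it is spanned by integer vectors. A nonzero integer vector is *primitive* if its coordinates are coprime. For $u\in\mathbb Z^n\setminus\{0\}$, $c\in\mathbb Z$ and $\eta\ge0$, the *split with margin* $\eta$ is

$$S_\eta(u,c)=\{x\in\mathbb R^n:\ c+\eta\|u\|<u^Tx<c+1-\eta\|u\|\}.$$

It contains no point of $\mathbb Z^n+\eta\mathbb B$.

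We fix an o-minimal expansion of the real field, and *definable* refers to it. The semialgebraic sets are the basic example. There are larger such structures which contain $\exp$ and $\log$. A family $(F^a)_a$ is definable if the set $\{(a,x):x\in F^a\}$ is.

**Theorem 2.1** (cf. [9])

(a) The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.

(b) A definable function of one variable is $C^2$ outside a finite set.

(c) A point can be chosen definably in every nonempty member of a definable family in $\mathbb R^n$. The choice is given by a first-order formula in the family which depends only on $n$.

A semialgebraic set has *format* $(s,d)$, with $s,d\ge1$, if it is described by a Boolean combination of sign conditions on $s$ polynomials of degree at most $d$. A subset of $\mathbb R$ of this format has at most $2sd+1$ connected components. A description is *rational* if its coefficients are. Polynomials are encoded densely, with coefficients in binary.

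**Theorem 2.2** (cf. [4], [22]) Fix a first-order formula in the language of ordered fields with symbols for some sets and real constants. If sets of format $(s,d)$ are substituted, then the set defined by the formula has format $((2sd)^C,(2d)^C)$, where $C$ depends only on the formula. If the descriptions and constants are rational, a rational description of this set can be computed in polynomial time. In polynomial time one can also decide whether the set is empty and, if it is not, compute a point of it with real algebraic coordinates.

Real algebraic numbers are encoded by a polynomial and an isolating interval. They may thus serve as constants in Theorem 2.2, and their integer parts can be computed in polynomial time.

**Theorem 2.3** (Dirichlet, cf. [6]) For $\alpha\in\mathbb R^r$ and an integer $R\ge2$ there are an integer $\ell$ with $1\le\ell\le R^r$ and $w\in\mathbb Z^r$ such that $\|\ell\alpha-w\|_\infty\le1/R$.

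Put $\kappa_n=6n^2+1$. The next statement is Håstad's theorem, applied to the orthogonal projection of $\mathbb Z^n$ onto $V^\perp$. The dual lattice of this projection is $\mathbb Z^n\cap V^\perp$.

**Theorem 2.4** (cf. [12]) Let $V\subseteq\mathbb R^n$ be a rational subspace and let $\operatorname{dist}(x+V,\mathbb Z^n)>0$. Then there is $u\in\mathbb Z^n\cap V^\perp$, $u\ne0$, with

$$\operatorname{dist}(u^Tx,\mathbb Z)\ \ge\ \kappa_n^{-1}\,\|u\|\,\operatorname{dist}(x+V,\mathbb Z^n).$$

We also need a standard fact on lattice bases.

**Lemma 2.5** Let $v\in\mathbb Z^n$ be primitive with $\|v\|_\infty\le Q$. There are integer matrices $A\in\mathbb Z^{(n-1)\times n}$ and $B\in\mathbb Z^{n\times(n-1)}$ with $AB=I$, $\ker A=\mathbb Rv$ and $\|B\|\le n(Q+1)$.

**Proof.** Complete $a_1=v$ by coordinate vectors $a_2,\dots,a_n$ to a basis of $\mathbb R^n$. For $j\ge2$ let $b_j$ be an integer point of $\{\sum_{i\le j}\lambda_ia_i:0\le\lambda_i\le1\}$ with the least positive $\lambda_j$. By minimality, every integer point in the span of $a_1,\dots,a_j$ can be moved into the span of $a_1,\dots,a_{j-1}$ by subtracting an integer multiple of $b_j$. As $v$ is primitive, $v,b_2,\dots,b_n$ is a basis of $\mathbb Z^n$. Its entries have absolute value at most $Q+1$. Take $B=(b_2,\dots,b_n)$, and let $A$ consist of the last $n-1$ rows of $(v,B)^{-1}$. □

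## 3 Duality for the DC programming problem with integer variables

Let $X\subseteq\mathbb R^n$ be a convex set and let $g,h,g_i,h_i:\mathbb R^n\to\mathbb R$, $i=1,\dots,m$, be convex functions, all of them definable. Let $1\le k\le n$ and $\Lambda=\mathbb Z^k\times\mathbb R^{n-k}$, and let $\pi$ be the projection onto the first $k$ coordinates. With

$$\mathcal F=\{x\in X:\ g_i(x)-h_i(x)\le0,\ i=1,\dots,m\},$$

the primal problem and its relaxation with tolerance $\sigma$ are

$$(P)\quad\inf_{x\in\mathcal F\cap\Lambda}\big(g(x)-h(x)\big),\qquad\qquad(P_\sigma)\quad\inf_{x\in\mathcal F\cap(\Lambda+\sigma\mathbb B)}\big(g(x)-h(x)\big).$$

The data are *semialgebraic of format* $(s,d)$ if $X$ and the graphs of the functions are described by $s$ polynomials in total, counted with repetitions, of degree at most $d$. Below, $C$ denotes constants depending only on $n$.

We first work with an arbitrary definable set $F\subseteq\mathbb R^n$. Given $0<\delta\le1$, put

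$$R=\lceil2n/\delta\rceil,\qquad Q=R^{n-1}.$$

For each primitive vector $v$ with $\|v\|_\infty\le Q$ let

$$F_v=\{x\in F:\ x+\lambda v\in F+\delta\mathbb B\ \text{ for all }\lambda\in[0,1]\}.\tag{1}$$

Let $E=F\setminus\bigcup_vF_v$. The first lemma says that $E$ is small, however large $F$ is.

**Lemma 3.1** There is an integer $M$ such that the projection of $E$ onto each coordinate axis has at most $M$ connected components, each of length at most $M$. When $F$ runs through a definable family, one $M$ serves all its members. When $F$ has format $(s,d)$, one can take $M\le(2sd/\delta)^C$.

**Proof.** Let $T$ be the projection of $E$ onto, say, the first axis. By Theorem 2.1(c) there is a definable map $\gamma:T\to E$ with $\gamma_1(t)=t$. Partition $T$ into $M_1$ points and open intervals such that, on each interval, $\gamma$ is $C^2$ and all the functions

$$(\gamma_i')^2-(\gamma_l')^2,\qquad \gamma_i''\gamma_l'-\gamma_i'\gamma_l''\qquad(1\le i,l\le n)$$

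have constant sign.

By Theorem 2.1, $M_1$ is uniformly bounded in a definable family. If $F$ has format $(s,d)$, we apply Theorem 2.2 to each of the at most $(2Q+1)^n$ sets $F_v$. This shows that $E$ has a format polynomial in $2sd/\delta$. The sets that determine the partition arise from $E$ by formulas depending only on $n$. Hence $M_1\le(2sd/\delta)^C$.

Put $K=\lceil4nQ/\delta\rceil$. It suffices to show that every interval $J$ of the partition has length at most $KQ$. Suppose that some $J$ is longer.

There is an index $r$ with $|\gamma_r'|\ge|\gamma_i'|$ on $J$ for all $i$. In particular $|\gamma'_r|\ge1$, so $\gamma_r$ maps $J$ diffeomorphically onto an interval $J'$ of length greater than $KQ$. The curve $\varphi=\gamma\circ\gamma_r^{-1}:J'\to E$ satisfies $\varphi_r(t)=t$. Each $\varphi_i'$ is monotone and takes values in $[-1,1]$.

Take $K$ consecutive closed intervals of length $Q$ in $J'$. On one of them, say $[t_0,t_0+Q]$, the oscillations of $\varphi_1',\dots,\varphi_n'$ add up to at most $2n/K$. With $\alpha=\varphi'(t_0)$ we get

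$$\|\varphi(t_0+t)-\varphi(t_0)-t\alpha\|\le\frac{2nQ}{K}\le\frac\delta2,\qquad0\le t\le Q.\tag{2}$$

Apply Theorem 2.3 to the coordinates of $\alpha$ other than $\alpha_r=1$. It gives an integer $\ell\in[1,Q]$ and $w\in\mathbb Z^n$ with $w_r=\ell$ and $\|\ell\alpha-w\|_\infty\le1/R$. Thus $w\neq0$, $\|w\|_\infty\le Q$ and $\|\ell\alpha-w\|\le\delta/2$. Together with (2) this yields

$$\|\varphi(t_0)+\lambda w-\varphi(t_0+\lambda\ell)\|\le\delta,\qquad0\le\lambda\le1.$$

Write $w$ as a positive integer multiple of a primitive vector $v$. Then $\varphi(t_0)\in F_v$, which contradicts $\varphi(t_0)\in E$. □

Modulo $\mathbb Z^n$, the segment in (1) covers a whole line. We may therefore factor out its direction and continue in lower dimension. This gives the decomposition on which the paper rests.

**Theorem 3.2** Let $(F^a)_a$ be a definable family of subsets of $\mathbb R^n$ and let $0<\delta\le1$. There are rational subspaces $V_1,\dots,V_N$, independent of $a$, and definable families $(F^a_j)_a$, $j=1,\dots,N$, such that for every $a$ the sets $F=F^a$ and $F_j=F_j^a$ satisfy $F=\bigcup_jF_j$ and

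$$F_j-F_j\subseteq V_j+\delta\mathbb B,\tag{3}$$

$$F_j+V_j\subseteq F+\mathbb Z^n+\delta\mathbb B.\tag{4}$$

Some $F_j$ may be empty. Each $V_j$ is spanned by at most $n$ integer vectors of norm at most $(2/\delta)^C$. For a single set $F$ of format $(s,d)$ one can take $N\le(2sd/\delta)^C$.

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Form $Q$, the sets $F_v$ and $E$ with $\delta/2$ in place of $\delta$, and take $M$ from Lemma 3.1.

Consider first $E$. In each of its coordinate projections, order the components from left to right. Cut each component, starting from its left endpoint, into at most $\lceil nM/\delta\rceil+1$ parts of length at most $\delta/n$. These parts depend definably on $a$. Their products divide $E$ into sets of diameter at most $\delta$. With the subspace $\{0\}$, each of these sets satisfies (3) and (4).

Now fix $v$ and take $A,B$ from Lemma 2.5. Apply the induction hypothesis to $G=A(F_v)\subseteq\mathbb R^{n-1}$ with

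$$\delta'=\frac{\delta}{2n(Q+1)},$$

so that $\|B\|\delta'\le\delta/2$. We obtain pieces $G_l$ and subspaces $W_l$. Define

$$F_{v,l}=F_v\cap A^{-1}(G_l),\qquad V_{v,l}=A^{-1}(W_l)=\mathbb Rv+BW_l .$$

The sets $F_{v,l}$ cover $F_v$.

To prove (3), let $x,\tilde x\in F_{v,l}$. Then $A(\tilde x-x)-e\in W_l$ for some $e$ with $\|e\|\le\delta'$. Hence $\tilde x-x-Be\in V_{v,l}$, and $\|Be\|\le\delta/2$.

To prove (4), let $p\in F_{v,l}+V_{v,l}$. Then $Ap\in G_l+W_l$, so

$$Ap=Ax'+z'+e\quad\text{with }x'\in F_v,\ z'\in\mathbb Z^{n-1},\ \|e\|\le\delta'.\tag{5}$$

The vector $p-x'-Bz'-Be$ lies in $\ker A$, so it equals $tv$ for some $t\in\mathbb R$. With $\lambda=t-\lfloor t\rfloor$ we have

$$p=(x'+\lambda v)+(Bz'+\lfloor t\rfloor v)+Be.\tag{6}$$

The first term belongs to $F+\frac\delta2\mathbb B$ because $x'\in F_v$. The second is an integer vector, and the third has norm at most $\delta/2$. This proves (4).

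It remains to check the bounds. The numbers $Q$, $1/\delta'$, $\|B\|$ and the number of vectors $v$ are polynomial in $2/\delta$. In the semialgebraic case, $M$ and the format of $G$ are polynomial in $2sd/\delta$, by Lemma 3.1 and Theorem 2.2. The induction has $n$ steps, so both bounds follow. □

Next we apply Theorem 2.4 to each piece.

**Theorem 3.3** Let $F\subseteq\mathbb R^n$ be definable, $0<\sigma\le1$ and $\eta=\sigma/(4\kappa_n)$. At least one of the following holds:

(a) there are $x\in F$ and $z\in\mathbb Z^n$ with $\|x-z\|\le\sigma$;

(b) $F$ is covered by at most $N$ splits $S_\eta(u_j,c_j)$ with $\|u_j\|<\kappa_n/\sigma$.

For given $\sigma$, one $N$ serves all members of a definable family. If $F$ has format $(s,d)$, one can take $N\le(2sd/\sigma)^C$.

**Proof.** Apply Theorem 3.2 with $\delta=\eta$. For each nonempty piece choose $x_j\in F_j$ and put $d_j=\operatorname{dist}(x_j+V_j,\mathbb Z^n)$. This distance is attained because $V_j$ is rational.

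Suppose that $d_j\le\sigma/2$ for some $j$. Choose $p\in x_j+V_j$ and $z_0\in\mathbb Z^n$ with $\|p-z_0\|\le\sigma/2$. By (4) there are $x\in F$ and $z_1\in\mathbb Z^n$ with $\|p-x-z_1\|\le\eta$. Then (a) holds with $z=z_0-z_1$.

Otherwise Theorem 2.4 gives, for every $j$, a nonzero $u_j\in\mathbb Z^n\cap V_j^\perp$ with

$$\operatorname{dist}(u_j^Tx_j,\mathbb Z)>2\eta\|u_j\|.\tag{7}$$

The left side is at most $1/2$, so $\|u_j\|<\kappa_n/\sigma$. By (3), every $x\in F_j$ satisfies $|u_j^T(x-x_j)|\le\eta\|u_j\|$. Hence $F_j\subseteq S_\eta(u_j,\lfloor u_j^Tx_j\rfloor)$, and (b) holds. □

Alternative (b) proves that $F$ misses $\mathbb Z^n+\eta\mathbb B$. So the splits certify the distance from the lattice up to the factor $4\kappa_n$.

We return to $(P)$ and introduce the dual problem

$$(D_N)\qquad\sup\ \inf\Big\{g(x)-h(x):\ x\in\mathcal F,\ \pi x\notin\bigcup_jS_0(u_j,c_j)\Big\}.$$

The supremum runs over all families of at most $N$ splits in $\mathbb R^k$. The inner problem has no integer variables.

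**Theorem 3.4** For every $0<\sigma\le1$ there is $N$ with $v(P_\sigma)\le v(D_N)\le v(P)$. For semialgebraic data of format $(s,d)$ one can take $N\le(2sd/\sigma)^C$.

**Proof.** The second inequality holds because splits contain no integer points. For the first, consider the definable family $F^t=\pi\{x\in\mathcal F:g(x)-h(x)\le t\}$ and take $N$ from Theorem 3.3. In the semialgebraic case these sets have a common format polynomial in $2sd$. If $t<v(P_\sigma)$, then $F^t$ violates (a), so it is covered by at most $N$ splits. For these splits the inner infimum is at least $t$. □

## 4 Farkas-type results with integer variables

Consider splits $S_\eta(u_j,c_j)\subseteq\mathbb R^k$, $j=1,\dots,N$. Their *cells* are the polyhedra $Y\subseteq\mathbb R^n$ obtained by imposing, for each $j$, one of the two inequalities

$$u_j^T\pi x\le c_j+\eta\|u_j\|,\qquad u_j^T\pi x\ge c_j+1-\eta\|u_j\|.$$

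The union of the cells is the set of all $x$ for which $\pi x$ lies in none of the splits. Nonempty splits have $O(N^k)$ nonempty cells, since these are disjoint unions of faces of an arrangement of $2N$ hyperplanes in $\mathbb R^k$. We write $g_0=g$ and $h_0=h$.

**Theorem 4.1** For definable data the following assertions are equivalent:

(i) there is $\sigma\in(0,1]$ such that

$$x\in X\cap(\Lambda+\sigma\mathbb B),\ \ g_i(x)-h_i(x)<0,\ i=1,\dots,m\ \ \Rightarrow\ \ g(x)-h(x)\ge0;$$

(ii) there are $\eta\in(0,1]$ and finitely many splits with margin $\eta$ such that, for every cell $Y$ meeting $X$ and every $y^*\in\prod_{i=0}^m\operatorname{dom}(h_i^*)$, there is $q\in\mathbb R^{m+1}_+\setminus\{0\}$ with

$$\sum_{i=0}^mq_ih_i^*(y_i^*)-\Big(\sum_{i=0}^mq_ig_i\Big)^*_{X\cap Y}\Big(\sum_{i=0}^mq_iy_i^*\Big)\ge0.\tag{8}$$

If (i) holds with $\sigma$, then (ii) holds with $\eta=\sigma/(4\kappa_k)$ and $\|u_j\|<\kappa_k/\sigma$. For semialgebraic data of format $(s,d)$, at most $(2sd/\sigma)^C$ splits are needed. If (ii) holds with $\eta$, then (i) holds with $\sigma=\eta$.

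**Proof.** Let $Z=\{x\in X:g_i(x)<h_i(x),\ i=0,\dots,m\}$. Since $h_i=h_i^{**}$, we have, as in [5] and [18],

$$Z=\bigcup_{y^*}\big\{x\in X:\ g_i(x)-x^Ty_i^*+h_i^*(y_i^*)<0,\ i=0,\dots,m\big\}.$$

Fix a cell $Y$ meeting $X$ and fix $y^*$. By Theorem 21.1 in [23], this convex system has no solution in $X\cap Y$ if and only if some nontrivial nonnegative combination of its left sides is nonnegative on $X\cap Y$. That condition is (8). Thus the requirement in (ii) says exactly that $Z$ meets no cell, i.e. that the splits cover $\pi Z$.

"(i) ⇒ (ii)" The definable set $\pi Z$ has no point in $\mathbb Z^k+\sigma\mathbb B$. Theorem 3.3 provides the splits and the bounds.

"(ii) ⇒ (i)" The splits cover $\pi Z$ and miss $\mathbb Z^k+\eta\mathbb B$. Hence $Z$ misses $\Lambda+\eta\mathbb B$. □

As a theorem of the alternative, the result reads as follows.

**Corollary 4.2** For definable data, either the system $x\in X$, $g_i(x)-h_i(x)<0$, $i=0,\dots,m$, has solutions arbitrarily close to $\Lambda$, or a certificate as in Theorem 4.1(ii) exists, but never both.

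The constructions of Section 3 can be carried out efficiently.

**Theorem 4.3** Let $n$ be fixed. There is an algorithm which, given a rational description of a semialgebraic set $F\subseteq\mathbb R^n$ and a rational $\sigma\in(0,1]$, returns either a pair $(x,z)$ as in Theorem 3.3(a), with $x$ algebraic, or splits as in Theorem 3.3(b). For $F\ne\emptyset$ it also computes $\operatorname{dist}(F,\mathbb Z^n)$ with error at most $\sigma$. Its running time is polynomial in the input length and $1/\sigma$.

**Proof.** Throughout, "polynomial" refers to the input length and $1/\sigma$.

*The decomposition.* We follow the proof of Theorem 3.2 with $\delta=\eta$. There are polynomially many vectors $v$, and the matrices $A,B$ can be found by exhaustive search for the basis in Lemma 2.5. Theorem 2.2 gives descriptions of $F_v$, $E$, $G$ and the coordinate projections of $E$.

We make one change, in order to keep all descriptions rational. The projections of $E$ are cut by the intervals of the grid $\frac\delta n\mathbb Z$. By Lemma 3.1 only polynomially many grid intervals meet them, and these can be listed by isolating the endpoints of the components.

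The recursion has depth $n$, and each level enlarges the data polynomially. So all $F_j$ and $V_j$ are obtained in polynomial time.

*Inclusion (4) is effective.* Given an algebraic point $p\in F_j+V_j$, we can compute $z_1\in\mathbb Z^n$ with $p-z_1\in F+\delta\mathbb B$. For a piece of $E$, take $z_1=0$. For a piece $F_{v,l}$, the same procedure applied to $Ap$ gives $z'$, and Theorem 2.2 gives $x'$ and $e$ satisfying (5). By (6) we may take $z_1=Bz'+\lfloor t\rfloor v$. The number of these steps depends only on $n$, so the time is polynomial.

*The alternative.* Compute a point $x_j$ in each nonempty $F_j$. Let $H$ bound the norms of the integer vectors spanning $V_j$. Subtracting an integer combination of them shows that $d_j$ is attained at an integer point within distance $nH+\sqrt n$ of $x_j$. So $d_j$ and a closest pair $(p,z_0)$ are found by enumeration.

If some $d_j\le\sigma/2$, compute $z_1$ as above, put $z=z_0-z_1$, and find $x$ by Theorem 2.2. Otherwise, enumerate the integer vectors of norm less than $\kappa_n/\sigma$ to find $u_j\in V_j^\perp\setminus\{0\}$ satisfying (7).

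Finally, (3) and (4) give $|\operatorname{dist}(F,\mathbb Z^n)-\min_jd_j|\le\delta$. □

**Corollary 4.4** Let $n$ be fixed, let the data of $(P)$ have rational semialgebraic descriptions, and let $g-h$ be bounded below on $\mathcal F$. Given rational $\sigma,\varepsilon\in(0,1]$, one can either prove that $(P)$ is infeasible or compute $x\in\mathcal F\cap(\Lambda+\sigma\mathbb B)$ with $g(x)-h(x)\le v(P)+\varepsilon$. The time is polynomial in the input length, $1/\sigma$ and $\log(1/\varepsilon)$.

**Proof.** Apply Theorem 4.3 to $\pi\mathcal F$. Splits prove infeasibility. Otherwise we lift the returned point to $\mathcal F$ by Theorem 2.2, and we take a rational $t_+$ above its objective value. Theorem 2.2 also gives a rational $t_-<\inf_{\mathcal F}(g-h)$. Both numbers have polynomial length.

Now bisect. For the midpoint $t$, apply Theorem 4.3 to the set $F^t$ from the proof of Theorem 3.4. If splits are returned, then $v(P)\ge t$, and we put $t_-=t$. If a point is returned, we lift it to a point of $\mathcal F$ with value at most $t$, and we put $t_+=t$. We stop when $t_+-t_-\le\varepsilon$. □

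The decomposition is uniform in parameters, so it can be iterated through quantifiers. Consider a sentence

$$\Phi:\qquad \mathsf Q_1x_1\in D_1\ \cdots\ \mathsf Q_nx_n\in D_n:\ \ (x_1,\dots,x_n)\in F.$$

Here $\mathsf Q_i\in\{\exists,\forall\}$, $D_i\in\{\mathbb R,\mathbb Z\}$, and $F$ is semialgebraic with a rational description. Let $\Phi_\sigma^+$ be obtained by replacing $\mathbb Z$ with $\mathbb Z+[-\sigma,\sigma]$ in the existential quantifiers. Let $\Phi^-_\sigma$ be obtained by the same replacement in the universal quantifiers. Then $\Phi_\sigma^-\Rightarrow\Phi\Rightarrow\Phi_\sigma^+$.

**Theorem 4.5** There is an algorithm which, given $\Phi$ and a rational $\sigma>0$, returns a correct one of the two statements "$\Phi_\sigma^+$ is true" and "$\Phi_\sigma^-$ is false". In particular, it decides $\Phi$ whenever $\Phi_\sigma^+$ and $\Phi_\sigma^-$ have the same truth value.

Here $n$ is part of the input, and we claim no polynomial time bound.

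**Proof.** Call a function $f:\mathbb R^r\to[0,1]$ *simple* if it is given as $f=\Gamma\circ\psi$, where

- the graph of $\psi:\mathbb R^r\to\mathbb R^{r'}$ has a rational semialgebraic description;
- $\Gamma:\mathbb R^{r'}\to[0,1]$ is $\mathbb Z^{r'}$-periodic, has a known rational Lipschitz constant $L\ge1$, and can be evaluated to any precision.

Simple functions are closed under $\max$, $\min$ and $f\mapsto1-f$. The function $\rho(t)=\min\{1,\operatorname{dist}(t,\mathbb Z)/\sigma\}$ is simple. So is the characteristic function $\chi$ of a set with a rational description, because $\chi=2\operatorname{dist}(\chi/2,\mathbb Z)$.

*Claim.* Given a simple function $f(a,t)$, $t\in\mathbb R$, and a rational $\varepsilon\in(0,1]$, one can compute a simple $\tilde f$ with $|\inf_tf(a,t)-\tilde f(a)|\le\varepsilon$ for all $a$.

To see this, apply Theorem 3.2 with $\delta=\varepsilon/L$ to the nonempty sets $F^a=\{\psi(a,t):t\in\mathbb R\}$. This step is effective. At each level of the induction, the assertion that a given $M$ satisfies Lemma 3.1 for all $a$ is a decidable sentence, so $M$ is found by trial. All pieces are then given by explicit formulas.

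Choose $x_j(a)\in F_j^a$ by Theorem 2.1(c), and put $x_j(a)=0$ if $F_j^a$ is empty. Let $\chi_j(a)$ be $1$ if $F_j^a$ is empty and $0$ otherwise. The function $\Gamma_j(x)=\min_{w\in V_j}\Gamma(x+w)$ is periodic and $L$-Lipschitz. It is also computable, because $w$ may be restricted to a compact parallelepiped. Hence

$$\tilde f(a)=\min_j\max\{\Gamma_j(x_j(a)),\chi_j(a)\}$$

is simple. It equals the minimum of $\Gamma_j(x_j(a))$ over the nonempty pieces. By (3) we have $\inf_{F^a}\Gamma\ge\tilde f(a)-L\delta$, and by (4) we have $\tilde f(a)\ge\inf_{F^a}\Gamma-L\delta$. The claim follows. Passing to $1-f$ gives the same statement for suprema.

Now let $f_n$ be $0$ on $F$ and $1$ elsewhere. For $i=n,\dots,1$ define $f_{i-1}(x_1,\dots,x_{i-1})$ by the following table, where infima and suprema run over $x_i\in\mathbb R$.

| quantifier | $f_{i-1}$ |
|---|---|
| $\exists x_i\in\mathbb R$ | $\inf f_i$ |
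| $\forall x_i\in\mathbb R$ | $\sup f_i$ |
| $\exists x_i\in\mathbb Z$ | $\inf\max\{\rho(x_i),f_i\}$ |
| $\forall x_i\in\mathbb Z$ | $\sup\min\{1-\rho(x_i),f_i\}$ |

The function $\rho$ vanishes on $\mathbb Z$, and $\rho(t)<1$ implies $t\in\mathbb Z+[-\sigma,\sigma]$. Downward induction on $i$ therefore gives two implications. Where $f_i<1$, the part of $\Phi^+_\sigma$ following the $i$-th quantifier is true. Where $f_i>0$, the corresponding part of $\Phi^-_\sigma$ is false.

The operations in the table do not increase uniform errors. So $n$ applications of the claim, followed by one evaluation, give a rational number within $1/3$ of $f_0$. If this number is at most $1/2$, then $f_0<1$ and $\Phi_\sigma^+$ is true. Otherwise $f_0>0$ and $\Phi_\sigma^-$ is false. □

## 5 Special cases

The first case recovers a classical theorem and the second gives exactly integer points. The last two show the limits of our results.

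### 5.1 The case of affine equations

Let $F=x+W$ be an affine subspace. A split whose normal is not orthogonal to $W$ meets $F$ in a slab, and finitely many slabs cannot cover $F$. So in Theorem 3.3(b) one of the splits contains $F$. We recover Kronecker's theorem [6]: $F$ has positive distance from $\mathbb Z^n$ if and only if $u^Tx\notin\mathbb Z$ for some $u\in\mathbb Z^n\cap W^\perp$.

Let $r$ be a positive integer. The line $x_1+rx_2=1/2$ has distance $2\sigma$ from $\mathbb Z^2$, where $\sigma=1/(4\sqrt{1+r^2})$. Every split containing it has a normal of length at least $1/(4\sigma)$. Thus the order $1/\sigma$ of the normals in Theorem 3.3 is optimal.

### 5.2 The case of Lipschitz functions

Let $X=\mathbb R^n$ and $k=n$. Rounding the point of Corollary 4.4, with $\sigma=\varepsilon/L$, gives the following result.

**Theorem 5.1** Under the hypotheses of Corollary 4.4, suppose that $g-h$ and all $g_i-h_i$ are $L$-Lipschitz, with a given rational $L\ge1$. In time polynomial in the input length and $L/\varepsilon$, one can either prove that $(P)$ is infeasible or find $z\in\mathbb Z^n$ with

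$$g(z)-h(z)\le v(P)+2\varepsilon,\qquad g_i(z)-h_i(z)\le\varepsilon,\quad i=1,\dots,m.$$

For $m=0$ this is an approximation scheme with additive error for minimizing over all of $\mathbb Z^n$.

### 5.3 The case of a quadratic equation in the plane

The equation of a parabola consists of one convex and one reverse convex inequality. It already forces the dependence on $\sigma$.

**Theorem 5.2** Let $n=2$.

(a) There are sets of one fixed format and arbitrarily small $\sigma$ for which Theorem 3.3(a) fails and every covering by splits has at least $1/(6\sqrt\sigma)$ members.

(b) Unless $\mathrm P=\mathrm{NP}$, the running time in Theorem 4.3 cannot be polynomial in the input length and $\log(1/\sigma)$.

**Proof.** (a) For a positive integer $r$ let

$$F=\{x:\ 0\le x_1\le r,\ rx_2=x_1^2+1/2\},\qquad\sigma=1/(9r).$$

An integer point $z$ within distance $\sigma$ of $F$ would satisfy $1/2\le|z_1^2+1/2-rz_2|\le4r\sigma$, which is false.

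Along $F$, a nonzero integer linear form is either a nonzero integer multiple of $x_1$, or a quadratic in $x_1$ whose leading coefficient has absolute value at least $1/r$. So one split covers a set of values $x_1$ of measure at most $2\sqrt r$. At least $\sqrt r/2=1/(6\sqrt\sigma)$ splits are needed.

(b) Given positive integers $a,b,c$, it is NP-complete to decide whether $t^2\equiv a\pmod b$ for some positive integer $t<c$ [17]. Let

$$F=\{x:\ 1\le x_1\le c-1,\ x_1^2-a=bx_2\},\qquad\sigma=1/(2c+b).$$

An integer point $z$ within distance $\sigma$ of $F$ satisfies $1\le z_1\le c-1$ and $|z_1^2-a-bz_2|<1$, so it lies in $F$. Hence either output of the algorithm decides the instance. □

### 5.4 The case of arbitrary convex functions

Definability cannot be omitted. Following Asplund [3], put

$$g_1(x)=x^2,\qquad h_1(x)=\sup_{c\in\mathbb Z+1/2}(2cx-c^2),\qquad x\in\mathbb R.$$

Both functions are finite and convex, and $g_1(x)-h_1(x)=\operatorname{dist}(x,\mathbb Z+1/2)^2$. The inequality $g_1(x)-h_1(x)<1/16$ has no solution within distance $1/4$ of $\mathbb Z$. Its solution set is unbounded, whereas every split in $\mathbb R$ is bounded. So both alternatives of Theorem 3.3 fail for $\sigma=1/4$.

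## 6 Conclusions

We have proved a Farkas-type theorem for strict definable DC inequality systems whose integer variables have a positive tolerance. Its certificate consists of finitely many splits and, on each remaining cell, multipliers of the kind used in [5]. For rational semialgebraic systems in fixed dimension, the splits or an almost integer solution are found in time polynomial in the input length and the inverse tolerance, with no bound on the variables. The same decomposition decides quantified statements up to the tolerance. The best exponent of $1/\sigma$ in the number of splits remains open.
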